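# How Flat Are the Flat Directions? Power Laws for the Small Eigenvalues of Fisher Information in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Most eigenvalues of the Fisher information matrix (FIM) of a wide random deep network are known to be close to zero. This study determines how close. For ReLU, erf and tanh networks of any fixed depth and large width $M$, we obtain the exact scaling exponents of the lower half of the spectrum of the expected FIM. The median eigenvalue is of order $1/M$. Below it, the fraction of eigenvalues smaller than $t/M$ follows a power law $t^{1/\gamma}$. The exponent $\gamma$ is an explicit function of the forward mean field variables and the number of outputs. We follow the spectrum down to the minimum nonzero eigenvalue, which is $M^{-2-2/C+o(1)}$ for a deep tanh network with $C$ outputs and has an exponent that grows with depth for critically initialized ReLU networks. Two applications follow. First, gradient descent linearized at a global minimum has a power-law learning curve, although the inputs are isotropic. Second, the Cramér–Rao bound has a phase transition at $\gamma=1$. The proofs do not assume gradient independence.

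## 1 Introduction

Networks with random weights and large width are one of the few settings in which a deep nonlinear model can be analyzed at every depth. Karakida, Akaho and Amari [1] used this setting to study the FIM, which is both the metric of the parameter space and the Hessian of the loss at a perfect fit. They showed that its mean eigenvalue is of order $1/M$ and its maximum eigenvalue is of order $M$. They concluded that the parameter space is nearly flat in most directions.

These statistics give no lower bound on the small eigenvalues. The top eigenvalue alone carries a constant fraction of the trace. Thus, the same mean, variance and maximum would be observed if nearly all the other eigenvalues were exponentially small or zero. Yet the small eigenvalues decide how slowly gradient descent finishes, how much damping a natural gradient needs, and how accurately the parameters can be estimated.

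We therefore ask: *how flat are the flat directions, and do the macroscopic variables of the mean field theory determine the answer?* It turns out that they do, in a different way from the top of the spectrum. There they appear as coefficients, whereas at the bottom they appear as exponents.

### 1.1 Main results

We use the model of [1] with infinitely many input samples. Let $P$ be the number of parameters, $C$ the number of outputs, and $\lambda_{(k)}$ the $k$-th smallest nonzero eigenvalue.

First, from ranks of order $M$ up to the median, we prove the power law
$$\lambda_{(k)}\approx M^{-1}(k/P)^{\gamma}$$
(Theorem 1). For ReLU networks, $\gamma$ is the largest of $2/C$ and the ratios $q^l_{st}/(q^l-q^l_{st})$. Here $q^l$ is the variance of a pre-activation in layer $l$, and $q^l_{st}$ is its covariance between two inputs.

Second, we determine the exponent at every rank $M^a$ with $0\le a<1$ (Theorem 3). In this range, rare units in adjacent layers interact, and a further family of flat directions comes from the biases. This gives the minimum eigenvalue and the condition number (Corollary 4).

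Third, we derive the learning curve of linearized gradient descent (Theorem 5) and the trace of the inverse FIM (Theorem 6). All exponents are established by matching upper and lower bounds.

### 1.2 Related works

The large eigenvalues were studied in [1, 2]. Amari et al. [3] found that the FIM is unit-wise diagonal up to small entries, but an entrywise estimate on a $P\times P$ matrix does not control its small eigenvalues. More detailed spectra are known for one hidden layer [4], for a single input under dynamical isometry [5], and for the output weights of a shallow ReLU network [6]. Arjevani [7] and Kühn and Rosenow [8] explain the existence of a near-zero Hessian bulk through symmetries and their breaking.

The closest results on the lower edge of deep networks are qualitative. Fukumizu [9] characterized when the FIM of a shallow sigmoidal network is positive definite. Grohs and Trödler [10] recently proved linear independence of the parameter derivatives at every regular parameter of a deep tanh network. Their stability constants come from compactness. For ReLU networks, Grigsby et al. [11] and Grillo and Montúfar [12] showed that parameters without hidden symmetries exist, and [11] observed numerically that full rank becomes more likely as the widths grow.

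Quantitative bounds at a teacher network are available for one hidden layer [13]. The bounds for deep tangent kernels [14, 15] concern fewer samples than parameters, so they do not reach the lower edge of the expected FIM. We know of no published result that gives the order of its minimum eigenvalue, or its lower tail, for deep networks.

Several ingredients are borrowed:

- The forward recurrences are those of Poole et al. [16].
- Luther and Seung [17] observed that the offset of a deep ReLU unit comes to dominate its fluctuation over inputs.
- The link between offsets and large eigenvalues goes back to LeCun et al. [18].
- The use of high Hermite degrees to suppress correlations is standard for kernels [14, 19].
- We use Gaussian conditioning for backpropagated signals, as in [20].
- Removing one layer at a time is in the spirit of the identifiability proofs [10, 21], which isolate a unit by its complex singularities.

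Our main new step isolates a unit by a real test function whose norm has the optimal dependence on the unit's offset (Lemmas 8 and 9).

## 2 Preliminaries

### 2.1 Fisher information matrix (FIM)

For a network output $f_\theta(x)\in\mathbb R^C$ observed with standard Gaussian noise, the expected FIM is
$$F=\sum_{k=1}^C \mathrm E_x\big[\nabla_\theta f_{\theta,k}(x)\,\nabla_\theta f_{\theta,k}(x)^T\big]. \tag{1}$$
It is the limit of the empirical FIM as the sample size $T$ tends to infinity. We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\mathrm E_x[g(x)^2]$ for functions of the input.

### 2.2 Network architecture

The network has $L-1\ge1$ hidden layers and a linear output:
$$u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x,\qquad f_\theta=u^L. \tag{2}$$
The widths are $M_l=\alpha_lM$ for $0\le l\le L-1$ and $M_L=C$. The constants $L$, $C$ and $\alpha_l>0$ are fixed as $M\to\infty$. All weights and biases are parameters, so $P$ is of order $M^2$.

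We treat the three nonlinear activations that appear in [1]. Each enters the results through one number:
$$\nu=0\ \ (\text{ReLU}),\qquad \nu=1/4\ \ (\text{erf}),\qquad \nu=\infty\ \ (\tanh).$$
It is the variance for which $\phi'(u)^2$ decays like $e^{-u^2/(2\nu)}$ as $u\to-\infty$. For ReLU, we put $\phi'(0)=0$.

Let $N_h=\sum_{l=1}^{L-1}M_l$ be the number of hidden units. In a ReLU network, each hidden unit has a rescaling symmetry that produces a zero eigenvalue. We set $N_0=N_h$ for ReLU and $N_0=0$ otherwise, and define $\lambda_{(k)}$ as the $(N_0+k)$-th smallest eigenvalue of $F$. Corollary 4 shows that, with high probability, this is the $k$-th smallest nonzero eigenvalue.

### 2.3 Random connectivity

The parameters and inputs are independent, with
$$W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1}),\qquad b^l_i\sim\mathcal N(0,\sigma_b^2),\qquad x\sim\mathcal N(0,I_{M_0}), \tag{3}$$
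where $\sigma_w,\sigma_b>0$. The abbreviation w.h.p. means with probability tending to one over the parameters. The notation $X=M^{b+o(1)}$ means that $\log X/\log M\to b$ in probability, and likewise for other bases.

### 2.4 Mean-field approach

Only the forward macroscopic variables are needed. They start from $q^1=\sigma_w^2+\sigma_b^2$ and $q^1_{st}=\sigma_b^2$, and satisfy
$$q^{l+1}=\sigma_w^2\,\mathrm E[\phi(u)^2]+\sigma_b^2,\qquad q^{l+1}_{st}=\sigma_w^2\,\mathrm E[\phi(u)\phi(u')]+\sigma_b^2. \tag{4}$$
Here $(u,u')$ is a centered Gaussian pair with variances $q^l$ and covariance $q^l_{st}$. By induction, $0<q^l_{st}<q^l$.

These variables describe how units differ from one another. Roughly,
$$u^l_i(x)\approx\sqrt{q^l_{st}}\;\zeta^l_i+\sqrt{q^l-q^l_{st}}\;\xi^l_i(x),$$
where $\zeta^l_i$ is a standard Gaussian offset fixed by the weights and $\xi^l_i(x)$ fluctuates with the input. We define the *saturation exponents* by
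$$\gamma_l=\frac{q^l_{st}}{q^l-q^l_{st}+\nu}\quad(1\le l\le L-1),\qquad\gamma_0=0. \tag{5}$$
They vanish for tanh. We also put
$$\gamma'_l=\gamma_l\ \ (l\le L-2),\qquad \gamma'_{L-1}=\max\{\gamma_{L-1},2/C\},\qquad \gamma=\max_{1\le l\le L-1}\gamma'_l. \tag{6}$$

## 3 Statistics of small eigenvalues

### 3.1 Power law below the median

Let $k_0=2(N_h+C+CM_{L-1})$, which is of order $M$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a constant $K$ such that the following holds for all large $M$. With probability at least $1-\varepsilon$,*
$$\frac1{KM}\Big(\frac kP\Big)^{\gamma+\varepsilon}\le\lambda_{(k)}\le\frac KM\Big(\frac kP\Big)^{\gamma-\varepsilon}\qquad\text{for all }k_0\le k\le P/2. \tag{7}$$

The proof is in Supplementary Material A.4. In particular, the median eigenvalue is of order exactly $1/M$. The mean computed in [1] therefore has the order of a typical eigenvalue. Inverting (7) gives the lower tail.

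**Corollary 2.** *Let $t\to0$ as $M\to\infty$, with $t\ge M^{-\gamma+c}$ for some $c>0$. The number of eigenvalues in $(0,t/M]$ is $P\,t^{1/\gamma+o(1)}$.*

Two mechanisms explain the exponent.

**Saturated units.** The mean square slope of a unit with offset $\zeta<0$ is about $e^{-\gamma_l\zeta^2/2}$. Hence, for a fraction $\rho$ of the units in layer $l$, the information on the incoming weights is reduced by a factor $\rho^{\gamma_l}$. Their outputs are nearly constant, so the same reduction applies to their outgoing weights.

**Weakly read units.** A unit in the last hidden layer has only $C$ outgoing weights. For a fraction $\rho$ of these units, the squared norm of those weights is smaller than usual by a factor $\rho^{2/C}$.

Such units give the upper bound in (7). The harder part is the lower bound, which says that cancellations among the $P$ parameter derivatives produce nothing flatter in this range.

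### 3.2 Lower edge of the spectrum

At ranks below order $M$, the power law changes. For $0\le a\le1$, define
$$\Gamma(a)=\max\Big\{\max_{1\le l\le L-1}\big[\gamma'_l+(1-a)\gamma_{l-1}\big],\ \max_{2\le l\le L-1}\big[(1-a)\gamma'_l+\max\{\gamma_{l-1},1\}\big]\Big\}. \tag{8}$$
The second maximum is omitted when $L=2$.

**Theorem 3.** *For every fixed $a\in[0,1)$ and $k=\lceil M^a\rceil$,*
$$\lambda_{(k)}=M^{-1-\Gamma(a)+o(1)}. \tag{9}$$

The proof is in Supplementary Material A.5. Exponents of adjacent layers add because a weight can connect two rare units. The constant $1$ in (8) comes from a third mechanism.

**Redundant biases.** Let $\bar h$ be the mean activity vector of a hidden layer. The function $\bar h\cdot h(x)/|\bar h|^2$ equals $1$ up to a fluctuation of order $M^{-1/2}$. A change of bias in the next layer can therefore be almost canceled by a small change of weights. Thus, the mean activity that creates the eigenvalue of order $M$ in [1] also creates eigenvalues of order $M^{-2}$ or less.

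When $L\ge3$ and $\gamma<1$, these eigenvalues separate from the power law. The scale jumps from $M^{-2}$ to $M^{-1-\gamma}$ at ranks $M^{1+o(1)}$.

### 3.3 Minimum eigenvalue

**Corollary 4.** *W.h.p., the kernel of $F$ has dimension exactly $N_0$. The minimum nonzero eigenvalue and the condition number satisfy*
$$\lambda_{min}=M^{-1-\Gamma+o(1)},\qquad \lambda_{max}/\lambda_{min}=M^{2+\Gamma+o(1)}, \tag{10}$$
*where*
$$\Gamma=\Gamma(0)=\begin{cases}\max\{\gamma_1,2/C\},&L=2,\\[2pt] \max_{2\le l\le L-1}\big[\gamma'_l+\max\{\gamma_{l-1},1\}\big],&L\ge3.\end{cases}$$

For tanh, this gives $\lambda_{min}=M^{-1-2/C+o(1)}$ with one hidden layer and $M^{-2-2/C+o(1)}$ with any larger number. These exponents do not depend on $\sigma_w$ or $\sigma_b$. For ReLU with $\sigma_w^2=2$, the exponent is unbounded in the depth (Supplementary Material B). The leading term of $\lambda_{max}$ is independent of $C$ [1], whereas $\lambda_{min}$ can depend on $C$ through its exponent.

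The table evaluates the formulas for settings used in the experiments of [1], with $(\sigma_w^2,\sigma_b^2)=(2,0.1)$ for ReLU. All these networks have a mean eigenvalue of order $1/M$ and a maximum of order $M$.

| Activation | $L$ | $C$ | $\gamma$ | $\lambda_{min}$ | $1+1/\gamma$ |
|---|---|---|---|---|---|
| tanh or ReLU | 3 | 1 | 2 | $M^{-4}$ | 1.5 |
| tanh | 4 | 10 | 0.2 | $M^{-2.2}$ | 6 |
| ReLU | 4 | 10 | 1.21 | $M^{-3.21}$ | 1.83 |

## 4 Connections to learning strategies

### 4.1 Learning curve near a global minimum

Let a teacher $\theta^*$ be drawn from (3). As in the learning-rate analysis of [1], replace the expected squared loss at $\theta^*+\Delta$ by its quadratic approximation $\Delta^TF\Delta/2$. Gradient descent then reads $\Delta_{t+1}=(I-\eta F)\Delta_t$. For an initial error with mean zero and covariance $I/M$, the average loss after $t$ steps is
$$\bar E_t=\frac1{2M}\sum_k\lambda_{(k)}(1-\eta\lambda_{(k)})^{2t}. \tag{11}$$

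**Theorem 5.** *Let $0<\eta\le1/\lambda_{max}$ and $\tau=\eta t/M$. Suppose that $\tau\to\infty$ and $\tau\le M^{\gamma-c}$ for some $c>0$. Then*
$$\bar E_t=\tau^{-(1+1/\gamma)+o(1)},\qquad 1+\frac1\gamma=\min\Big\{1+\frac C2,\ \min_{1\le l\le L-1}\frac{q^l+\nu}{q^l_{st}}\Big\}. \tag{12}$$

The proof is in Supplementary Material A.6. The passage from a power-law spectrum to a power-law loss is well known (see, e.g., [22]). What is new is the source of the power law. The inputs are white, and the exponent comes from the differences among the teacher's units. For a ReLU network with enough outputs, it is the reciprocal of the largest mean field correlation $q^l_{st}/q^l$.

### 4.2 Inverse FIM and the Cramér–Rao bound

Let $F^+$ be the pseudoinverse of $F$, which is the matrix applied by the undamped natural gradient. When $F$ is invertible, $\mathrm{Trace}(F^{+})/T$ is the Cramér–Rao bound on the squared error of an unbiased estimator from $T$ samples. If all eigenvalues were comparable to their mean, the trace would be of order $M^3$.

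**Theorem 6.** *We have*
$$\mathrm{Trace}(F^+)=M^{1+\max\{2,\,1+\gamma,\,\Gamma\}+o(1)}. \tag{13}$$
*The exponent equals $3$ if and only if $\gamma\le1$, that is, $C\ge2$ and $2q^l_{st}\le q^l+\nu$ in every hidden layer.*

The proof is in Supplementary Material A.7. Beyond this transition, a vanishing fraction of the directions dominates the bound. This happens in every network with a single output. It also happens in a ReLU network as soon as one layer has correlation above $1/2$.

## 5 Conclusion and discussion

We have determined the scaling exponents of the lower half of the FIM's spectrum at any fixed depth. At the level of exponents, all flatness beyond the typical scale $1/M$ has three sources: saturated units, weakly read units and redundant biases. Each involves only one or two units, and the forward recurrences quantify all three.

The results identify exponents and do not give limiting constants. The constants in the proofs are not optimized, and we have not tested numerically how wide a network must be for the exponents to be visible. Theorem 5 concerns the linearized dynamics only.

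Two of the three mechanisms are caused by offsets, so it would be interesting to determine how normalization layers change the exponents. Depth growing with the width is another open direction, since the ReLU exponents then diverge.

# Supplementary Materials

## A Proofs

Fix $\varepsilon\in(0,1)$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $\varepsilon$ and the model, but not on $M$. We write $D\xi$ for the standard Gaussian measure and $\circ$ for the entrywise product.

A direction in parameter space is $v=(V^l,\beta^l)_{l\le L}$, where $V^l$ perturbs $W^l$ and $\beta^l$ perturbs $b^l$. A dot denotes the derivative along $v$. Then
$$\dot u^l=\beta^l+V^lh^{l-1}+W^l\big(\phi'(u^{l-1})\circ\dot u^{l-1}\big),\qquad v^TFv=\sum_k\|\dot u^L_k\|^2. \tag{A.1}$$
The term containing $W^l$ is absent for $l=1$.

### A.1 Typical networks

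Put $z^l(x)=(\sigma_wh^{l-1}(x)/\sqrt{M_{l-1}},\ \sigma_b)$. Then $u^l_i=w^l_i\cdot z^l$ with independent standard Gaussian vectors $w^l_i$. A bar denotes the average over $x$. Let $e^l=\bar z^l/|\bar z^l|$, and decompose
$$z^l(x)=r^l(x)e^l+s^l(x)n^l(x),$$
where $s^l\ge0$ and $n^l(x)$ is a unit vector orthogonal to $e^l$. This gives the exact identity
$$u^l_i(x)=r^l(x)\zeta^l_i+s^l(x)\xi^l_i(x),\qquad \zeta^l_i=w^l_i\cdot e^l,\quad\xi^l_i(x)=w^l_i\cdot n^l(x). \tag{A.2}$$

Given $x$ and the layers below $l$, all $\zeta^l_i$ and $\xi^l_i(x)$ are independent standard Gaussians. In particular, the offsets $\zeta^l_i$ of all hidden units are i.i.d. and independent of $W^L$.

Let $G_l$ be the set of inputs for which $r=r^l(x)$ and $s=s^l(x)$ satisfy
$$\big|r-\sqrt{q^l_{st}}\big|\le\vartheta,\qquad\big|s-\sqrt{q^l-q^l_{st}}\big|\le\vartheta. \tag{A.3}$$
We choose the constant $\vartheta>0$ so small that (A.3) implies
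$$r,s\ge c,\qquad\Big|\frac{r^2}{s^2+\nu}-\gamma_l\Big|\le\frac\varepsilon4\ \ (l\le L-1),\qquad r^2\ge\sigma_b^2+c\ \ (l\ge2). \tag{A.4}$$

The last condition can be met because $q^l_{st}>\sigma_b^2$ for $l\ge2$. Indeed, conditioning on the common part of $(u,u')$ writes $\mathrm E[\phi(u)\phi(u')]$ as the mean square of a strictly increasing function. Since $|z^l|\ge r^l$, this condition gives $|h^{l-1}(x)|^2\ge cM$ on $G_l$.

For suitable constants $K_0$ and $c_0$, let $\mathcal E_l$ be the event that

- $\|W^m\|_{op}\le K_0$ and $|b^m|\le K_0\sqrt M$ for $1\le m\le l$;
- $|\bar h^m|^2\ge c_0M$ for $1\le m\le\min\{l,L-1\}$;
- $\mathrm P_x(G_m^c)\le e^{-c_0M}$ for $1\le m\le\min\{l+1,L\}$.

This event depends only on layers $1,\dots,l$. Write $\mathcal E=\mathcal E_L$.

We use Gaussian concentration in the form $\mathrm P_x(|g-\bar g|>t)\le2e^{-t^2/2}$ for $1$-Lipschitz $g$. Under the first condition above, $h^l$ is $K$-Lipschitz. Therefore, for every unit vector $e$ and every $p\ge1$,
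$$|h^l(x)|\le K(\sqrt M+|x|),\qquad \mathrm E_x|e\cdot(h^l-\bar h^l)|^p\le K_p. \tag{A.5}$$
On $\mathcal E$, the vectors $\delta^l_k=\partial f_k/\partial u^l$ have norm at most $K$. Hence
$$\mathrm{Trace}(F)=\sum_{k,l}\mathrm E_x\big[|\delta^l_k|^2(1+|h^{l-1}|^2)\big]\le KM. \tag{A.6}$$

**Lemma 7.** *W.h.p., $\mathcal E$ holds and $c\le\|u^l_i\|^2\le K\log M$ for all hidden units.*

*Proof.* The bounds on $W^m$ and $b^m$ are standard for Gaussian matrices and vectors.

Take independent inputs $x$ and $x'$. The law of large numbers, applied conditionally in each layer, gives $|z^l(x)|^2\to q^l$ and $z^l(x)\cdot z^l(x')\to q^l_{st}$ in probability over $(\theta,x,x')$. On the event where the norm bounds hold, (A.5) makes these variables uniformly integrable. Integrating over the inputs gives
$$\mathrm E_x|z^l|^2\to q^l,\qquad|\bar z^l|^2\to q^l_{st}$$
in probability. The second limit yields the condition on $\bar h^m$.

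The functions $r^l$ and $s^l$ are $K/\sqrt M$-Lipschitz, so their variances are $O(1/M)$. We also have $\mathrm E_xr^l=|\bar z^l|$ and $(r^l)^2+(s^l)^2=|z^l|^2$. Their means therefore converge to the centers in (A.3), and concentration bounds $\mathrm P_x(G_l^c)$.

Finally, $\|u^l_i\|^2=|\bar z^l|^2(\zeta^l_i)^2+(w^l_i)^T\Sigma\,w^l_i$ with $\Sigma=\mathrm{Cov}_x(z^l)$. The matrix $\Sigma$ is independent of $w^l_i$, has norm $O(1/M)$ by (A.5), and has trace tending to $q^l-q^l_{st}>0$. By Bernstein's inequality, the quadratic form is within a factor two of this trace except with probability $e^{-cM}$. A union bound, together with $\max_i(\zeta^l_i)^2\le4\log M$ w.h.p., finishes the proof. ∎

### A.2 Lower bound on the quadratic form

Fix an integer $R\ge1$. We call a function $g(\xi)$ *null* if $\int g(\xi)\xi^k\,D\xi=0$ for all $0\le k<R$.

**Lemma 8 (test functions).** *Let $l$ be a hidden layer, let $(r,s)$ satisfy (A.3), and let $\zeta\in\mathbb R$. Put $u=r\zeta+s\xi$. There are functions $\psi$ and $\tilde\psi$ of $\xi$, jointly measurable in $(\xi,\zeta,r,s)$, with the following properties.*

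*(a) For erf and tanh, the six functions*
$$\psi,\quad\psi\phi'(u)-1,\quad\psi\phi(u),\quad\tilde\psi,\quad\tilde\psi\phi'(u),\quad\tilde\psi\phi(u)-1$$
*are null. For ReLU, the first two are null and $\tilde\psi=0$.*

*(b) Both functions vanish for $|\xi|>K(1+|\zeta|)$, and*
$$\sup(|\psi|+|\tilde\psi|)+\int(\psi^2+\tilde\psi^2)\,D\xi\le K_R\,e^{(\gamma_l+\varepsilon/2)\zeta^2/2}.$$

*Proof.* Put $\mu=r\zeta$. We choose a center $u_0$, a scale $\ell\le1$ and an amplitude $A$, and write
$$\phi(u_0+\ell y)=\phi(u_0)+A\ell\,Y(y),\qquad y\in[-1,1].$$
The choices are as follows.

- For ReLU, $u_0=0$, $\ell=A=1$ and $Y(y)=\max\{y,0\}$.
- For erf, $u_0=\mu\nu/(s^2+\nu)$, $\ell=1/(1+|u_0|)$ and $A=\phi'(u_0)$. Then $Y(y)=\int_0^y e^{\mp2(1-\ell)t-\ell^2t^2}dt$, with the sign determined by that of $u_0$.
- For tanh, $u_0=\mu$, $\ell=1$ and $A=1-\kappa^2$, where $\kappa=\tanh u_0$. Then $Y(y)=\tanh y/(1+\kappa\tanh y)$.

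Consider the functions $y^k$, $y^kY$ and $y^kY'$ for $k<R$, omitting $y^kY$ for ReLU. We claim that they are linearly independent on $[-1,1]$. This is clear for ReLU. In the other cases, a linear relation extends analytically to an identity $P_1+P_2\phi+P_3\phi'=0$ on $\mathbb R$, with polynomial coefficients. As $u\to\pm\infty$, we have $\phi\to\pm1$ and $\phi'\to0$ exponentially fast. Thus $P_1\pm P_2=0$, and then $P_3=0$.

Their Gram matrix in $L^2[-1,1]$ is constant for ReLU. For erf, it is real analytic in $\ell$ near $[0,1]$ for each sign. For tanh, it is real analytic in $\kappa$ near $[-1,1]$. Its determinant can vanish on these intervals only at $\ell=0$ or $\kappa=\pm1$, and only to finite order. The inverse is therefore bounded by a constant times a power of $1/\ell$ or $1/(1-\kappa^2)$. In all cases, its norm is at most $K_Re^{K_R|\zeta|}$.

Let $\varrho(y)$ be the Gaussian density of $y=(u-u_0)/\ell$, and let $m_k$ be its moments. For $k<R$, we have $|m_k|\le K_R(1+|\zeta|)^{2R}$. Let $\chi$ and $\tilde\chi$ be the elements of the above span whose inner products with $(y^k,\ y^kY,\ y^kY')$ are
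$$(0,\ 0,\ m_k/A)\qquad\text{and}\qquad(0,\ m_k/(A\ell),\ 0),$$
respectively. For ReLU, omit the middle condition and take $\tilde\chi=0$.

Define $\psi=\chi/\varrho$ and $\tilde\psi=\tilde\chi/\varrho$ for $|y|\le1$, and set both to zero elsewhere. Since $y$ is an affine function of $\xi$, property (a) holds. The support bound follows from $|u_0-\mu|\le|\mu|$.

On $[-1,1]$, we have
$$|\chi|+|\tilde\chi|\le K_Re^{K_R|\zeta|}/A,\qquad 1/\varrho\le Ke^{K|\zeta|}e^{(u_0-\mu)^2/(2s^2)}.$$
Since $A\le2$, the left side of (b) is at most $K_Re^{K_R|\zeta|}A^{-2}e^{(u_0-\mu)^2/(2s^2)}$. Our choice of $u_0$ gives
$$A^{-2}e^{(u_0-\mu)^2/(2s^2)}\le Ke^{K|\zeta|}e^{\mu^2/(2(s^2+\nu))}.$$
This is immediate for ReLU and tanh. For erf, it follows from $u_0^2/\nu+(u_0-\mu)^2/s^2=\mu^2/(s^2+\nu)$. Now use (A.4), and bound $e^{K_R|\zeta|}$ by a constant times $e^{\varepsilon\zeta^2/8}$. ∎

Define
$$p^l_j=e^{-(\gamma_l+\varepsilon)(\zeta^l_j)^2/2}\quad(1\le l\le L-1),\qquad p^0_j=1. \tag{A.7}$$
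Let $\Phi^l(x)$ be the vector whose entries are $1$, all $h^{l-1}_j(x)$, and all first derivatives of the $h^{l-1}_j(x)$ with respect to the parameters. It has at most $KM^3$ entries and depends only on the layers below $l$. On $\mathcal E_{l-1}$, each entry is bounded by $K(\sqrt M+|x|)$.

**Lemma 9 (one layer).** *For every $D>0$, there is $c>0$ such that the following holds w.h.p. in each hidden layer $l$. For all scalars $a_0,a_j$ and all vectors $A_j$, with $t_j=A_j\cdot\Phi^l$,*
$$\Big\|a_0+\sum_j\big(a_j\phi(u^l_j)+t_j\phi'(u^l_j)\big)\Big\|^2\ge c\sum_jp^l_j\big(a_j^2+\|t_j\|^2\big)-M^{-D}\Big(a_0^2+\sum_j(a_j^2+|A_j|^2)\Big).$$
*For ReLU, we require $a_j=0$ for $j\ge1$.*

The statement is simultaneous in the coefficients, so they may depend on all the weights.

*Proof.* We drop the index $l$. Condition on the lower layers and on the offsets $\zeta_j$. We may assume that $\mathcal E_{l-1}$ holds and $\max_j\zeta_j^2\le4\log M$. The components $w_j^\perp$ orthogonal to $e$ remain independent standard Gaussians.

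**(i) Decoupling.** Let $\Theta(x,\xi)$ be bounded, null in $\xi$, and zero for $x\notin G$. Let $Q(x)$ be a random function independent of $w_j^\perp$.

The variables $\xi_j(x)$ and $\xi_j(x')$ have correlation $n(x)\cdot n(x')$. For standard Gaussians with correlation $\rho$, Mehler's formula reads $\mathrm E[g(\xi)\tilde g(\xi')]=\sum_kg_k\tilde g_k\rho^k$, where $g_k$ and $\tilde g_k$ are the normalized Hermite coefficients. A null function has no coefficients below degree $R$. Therefore
$$\big|\mathrm E_{w_j^\perp}[\Theta(x,\xi_j(x))\,\Theta(x',\xi_j(x'))]\big|\le\sup\Theta^2\cdot1_G(x)1_G(x')\,|n(x)\cdot n(x')|^R.$$
Since $n(x')$ is orthogonal to $\bar z$, we have $n(x)\cdot n(x')=n(x')\cdot(z(x)-\bar z)/s(x)$. By (A.5), its $2R$-th moment over $G\times G$ is at most $K_RM^{-R}$. The Cauchy–Schwarz inequality in $(x,x')$ now gives
$$\mathrm E\Big[\big(\mathrm E_x[\Theta(x,\xi_j(x))Q(x)]\big)^2\Big]\le K_RM^{-R/2}\,\sup\Theta^2\cdot\mathrm E\|Q\|^2. \tag{A.8}$$

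**(ii) Choice of $\Theta$ and $Q$.** For $x\in G$, apply Lemma 8 with the parameters $(\zeta_j,r(x),s(x))$. Evaluate the resulting functions at $\xi_j(x)$, and call the values $\psi_j(x)$ and $\tilde\psi_j(x)$. Set them to zero outside $G$.

Fix bounded functions $\pi_k$ with $\int\pi_k\xi^mD\xi=1\{k=m\}$ for $k,m<R$. Put
$$\Xi=\sum_{k<R}\Big(\int\psi^2\xi^kD\xi\Big)\pi_k.$$
Then $\psi^2-\Xi$ is null, and Lemma 8(b) gives $|\Xi|\le K_R/p_j$. Define $\tilde\Xi$ from $\tilde\psi$ in the same way.

For each $j$, let $\Theta$ be $1_G$ times one of the null functions of Lemma 8(a), or $\psi^2-\Xi$, or $\tilde\psi^2-\tilde\Xi$. Let $Q$ be a product of two entries of $\Phi$ and one of
$$1,\quad\phi(u_i),\quad\phi'(u_i),\quad\psi_i,\quad\tilde\psi_i\qquad(i\ne j).$$

There are at most $KM^8$ such choices. For each, $\sup\Theta^2\cdot\mathrm E\|Q\|^2\le K_RM^B$, where $B$ **does not depend on $R$**. This follows from Lemma 8(b) and $\zeta_j^2\le4\log M$.

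We can therefore fix $R$ so large that (A.8), Chebyshev's inequality and a union bound give, w.h.p.,
$$\big|\mathrm E_x[\Theta(x,\xi_j(x))Q(x)]\big|\le M^{-D-9}\quad\text{for all choices}. \tag{A.9}$$

**(iii) Duality.** Normalize the coefficients so that their squares sum to one. Let $g$ be the function on the left side of the lemma, and put
$$S=\sum_jp_j(a_j^2+\|t_j\|^2),\qquad\Psi=\sum_jp_j(\psi_jt_j+\tilde\psi_ja_j).$$

Expand $\mathrm E_x[g\Psi]$ in the entries of $\Phi$. Replace $\psi_j\phi'(u_j)$ and $\tilde\psi_j\phi(u_j)$ by $1_G$. The replacement errors and all other terms have the form (A.9), with bounded coefficients. The contribution of $G^c$ to $S$ is exponentially small. Thus
$$\mathrm E_x[g\Psi]=S+O(M^{-D-1}).$$

The products of different units in $\|\Psi\|^2$ also have the form (A.9). For the diagonal terms, use $(\psi_jt_j+\tilde\psi_ja_j)^2\le2\psi_j^2t_j^2+2\tilde\psi_j^2a_j^2$. Then (A.9) allows us to replace $\psi^2$ and $\tilde\psi^2$ by $\Xi$ and $\tilde\Xi$. This gives
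$$\|\Psi\|^2\le K_1S+O(M^{-D-1})$$
for a constant $K_1\ge1$. The lemma follows from $\|g\|^2\ge2\mathrm E_x[g\Psi]/K_1-\|\Psi\|^2/K_1^2$. ∎

Define
$$d^l_i=\frac{p^l_i}M\ \ (l\le L-2),\qquad d^{L-1}_i=p^{L-1}_i\sum_{k=1}^C(W^L_{ki})^2,\qquad d^L_i=1. \tag{A.10}$$
For erf and tanh, let $\mathcal S=\mathbb R^P$. For ReLU, let $\mathcal S$ consist of the directions satisfying $\mathrm E_x[\dot u^l_iu^l_i]=0$ for every hidden unit. In both cases, $\mathcal S$ is a subspace of codimension at most $N_0$.

**Lemma 10 (all layers).** *For every $D>0$, there is $c>0$ such that w.h.p., for all $v\in\mathcal S$,*
$$v^TFv\ge c\,\mathcal Q(v)-M^{-D}|v|^2,\qquad\mathcal Q(v)=\sum_{l=1}^L\sum_id^l_i\Big(\|\dot u^l_i\|^2+\sum_jp^{l-1}_j(V^l_{ij})^2\Big).$$

*Proof.* Let $l\ge2$. By (A.1), $\dot u^{l-1}_j$ is a linear combination of the entries of $\Phi^{l-1}$. On $\mathcal E$, its coefficient vector has norm at most $K|v|$. The function $u^{l-1}_j$ is also such a combination, with coefficient norm at most $K\sqrt M$.

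Apply Lemma 9 in layer $l-1$, with exponent $D+4$, to the function $\dot u^l_i$.

- For erf and tanh, take $a_j=V^l_{ij}$ and $t_j=W^l_{ij}\dot u^{l-1}_j$.
- For ReLU, use $\phi(u)=u\phi'(u)$ and take $t_j=V^l_{ij}u^{l-1}_j+W^l_{ij}\dot u^{l-1}_j$. The two summands are orthogonal on $\mathcal S$, and $\|u^{l-1}_j\|\ge c$ by Lemma 7.

In both cases,
$$\|\dot u^l_i\|^2\ge c\sum_jp^{l-1}_j\Big((V^l_{ij})^2+(W^l_{ij})^2\|\dot u^{l-1}_j\|^2\Big)-KM^{-D-3}|v|^2. \tag{A.11}$$

Next, w.h.p. we have
$$p^{l-1}_j\sum_id^l_i(W^l_{ij})^2\ge c\,d^{l-1}_j\quad\text{for all }j. \tag{A.12}$$
For $l=L$, this is the definition of $d^{L-1}_j$. For $l<L$, take $c$ small. By the law of large numbers, at least half of the units have $d^l_i\ge c/M$. By a binomial tail bound and a union bound, at least three quarters of the entries in every column satisfy $(W^l_{ij})^2\ge c/M$. A quarter of the indices have both properties, which proves (A.12).

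Put $U_l=\sum_id^l_i\|\dot u^l_i\|^2$. Multiplying (A.11) by $d^l_i\le K$ and summing gives
$$U_l\ge c\,U_{l-1}+c\sum_{i,j}d^l_ip^{l-1}_j(V^l_{ij})^2-KM^{-D-2}|v|^2.$$
Start from $U_L=v^TFv$ and iterate downward. In the first layer, use $\|\dot u^1_i\|^2=(\beta^1_i)^2+\sum_j(V^1_{ij})^2$. ∎

### A.3 Construction of flat directions

Attach auxiliary independent standard Gaussians $\zeta^0_j$ to the input units. For $\rho\le1/2$, let $J^l(\rho)$ be the set of units whose $\zeta^l_j$ lies below the Gaussian $\rho$-quantile.

If $\gamma'_l=\gamma_l$, put $I^l(\rho)=J^l(\rho)$. Otherwise $l=L-1$, and we let $I^l(\rho)$ be the set of units for which $\sum_k(W^L_{ki})^2$ lies below the $\rho$-quantile of its distribution. Each of these sets has a binomial size with mean $\rho M_l$.

We use two families of directions in a hidden layer $l$. Unlisted coordinates are zero.

- The direction $v_{ij}$ has $V^l_{ij}=1$ and $\beta^l_i=-\phi(-\infty)$. For $l=1$, take $\beta^1_i=0$ instead.
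- For $l\ge2$, the direction $v_i$ has $\beta^l_i=1$, and the $i$-th row of $V^l$ equals $-\bar h^{l-1}/|\bar h^{l-1}|^2$.

**Lemma 11.** *For $\rho,\rho'\in[1/M,1/2]$, with $I=I^l(\rho)$ and $J=J^{l-1}(\rho')$,*
$$\mathrm E\Big[1_{\mathcal E}\sum_{i\in I,\,j\in J}v_{ij}^TFv_{ij}\Big]\le KM\rho^{1+\gamma'_l-\varepsilon}(\rho')^{1+\gamma_{l-1}-\varepsilon}, \tag{A.13}$$
$$\mathrm E\Big[1_{\mathcal E}\sum_{i\in I}v_i^TFv_i\Big]\le KM^{-1}\rho^{1+\gamma'_l-\varepsilon}. \tag{A.14}$$

*Proof.* Let $B_i=\partial f/\partial h^l_i\in\mathbb R^C$. For either kind of direction,
$$v^TFv=\mathrm E_x\big[\phi'(u^l_i)^2\,|B_i|^2\,(\dot u^l_i)^2\big].$$
We take expectations jointly over the parameters and $x$. Let $\mathcal G$ be the event that $\mathcal E$ holds and $x\in\bigcap_mG_m$. On $\mathcal E$, the integrand is at most $K(M+|x|^2)$. The contribution of $\mathcal E\setminus\mathcal G$ is thus exponentially small and can be discarded.

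**(i) Backward factor.** We claim that
$$\mathrm E[1_{\mathcal G}|B_i|^p]\le K_pM^{-p/2}\quad\text{for every }p\ge1. \tag{A.15}$$
For $l=L-1$, the vector $B_i$ is a column of $W^L$, and the claim is immediate. Otherwise, write $W=W^{l+1}$, $h=h^l(x)$ and $\delta=\delta^{l+1}_k$. Let $\Pi$ be the projection onto $h^\perp$. Then
$$B_{k,i}=(\delta^TWh)\,h_i/|h|^2+(\delta^TW\Pi)_i.$$

On $\mathcal G$, the first term is at most $K|u^l_i|/\sqrt M$ in absolute value. All moments of $1_{\mathcal G}u^l_i$ are bounded by (A.2).

For the second term, condition on $x$, on $Wh$, and on all parameters other than $W$. This fixes $\delta$ and leaves $W\Pi$ Gaussian. The term is then a centered Gaussian with variance at most $\sigma_w^2|\delta|^2/M_l$. Since $|\delta|\le K$ on $\mathcal E$, (A.15) follows.

**(ii) Forward factor.** Put $\omega(u)=1$ for $u>0$ and $\omega(u)=e^{-u^2/(2\nu)}$ for $u\le0$. The latter is read as $0$ for ReLU and $1$ for tanh. Then
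$$\phi'(u)^2\le K\omega(u),\qquad(\phi(u)-\phi(-\infty))^2\le K(1+u^2)\omega(u).$$
For $\mu\le0$, a Gaussian integral gives $\int\omega(\mu+s\xi)D\xi\le2e^{-\mu^2/(2(s^2+\nu))}$. If $\zeta$ lies below the $\rho$-quantile, then $e^{-\zeta^2/2}\le K_{\varepsilon'}\rho^{1-\varepsilon'}$ for every $\varepsilon'>0$. By (A.2) and (A.4), for $x\in G_m$,
$$\mathrm E\big[1\{j\in J^m(\rho)\}\,\omega(u^m_j)\ \big|\ x,\text{ layers below }m\big]\le K\rho^{1+\gamma_m-\varepsilon/2}. \tag{A.16}$$

**(iii) Combination.** Suppose that $\gamma'_l=\gamma_l$. For $v_{ij}$, the integrand together with the indicators is at most $XZ$, where
$$X=1_{\mathcal G}1\{i\in I,\ j\in J\}\,\omega(u^l_i)\,\omega(u^{l-1}_j),\qquad Z=K1_{\mathcal G}|B_i|^2\big(1+(u^{l-1}_j)^2\big).$$
For $l=1$, omit $\omega(u^0_j)$ and read $u^0_j$ as $x_j$.

Applying (A.16) in layer $l$ and then in layer $l-1$ gives
$$\mathrm EX\le K\rho^{1+\gamma'_l-\varepsilon/2}(\rho')^{1+\gamma_{l-1}-\varepsilon/2}.$$
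Since $0\le X\le1$, Hölder's inequality and (A.15) yield $\mathrm E[XZ]\le K_pM^{-1}(\mathrm EX)^{1-1/p}$. Taking $p$ large and summing over $i$ and $j$ proves (A.13).

If $\gamma'_l=2/C>\gamma_l$, the lower tail of the $\chi^2_C$ distribution gives $|B_i|^2\le K\rho^{2/C}/M$ for $i\in I$. Replace $\omega(u^l_i)$ by $\rho^{2/C}$ in $X$, and replace $|B_i|^2$ by $1/M$ in $Z$. The same bounds hold because $W^L$ is independent of the lower layers.

For $v_i$, we have $\dot u^l_i=-\bar h^{l-1}\cdot(h^{l-1}-\bar h^{l-1})/|\bar h^{l-1}|^2$. By (A.5), its square has $L^p$ norm at most $K_p/M$ on $\mathcal E$. Omit the factors involving $j$, and multiply $Z$ by this square. This proves (A.14). ∎

We will combine Lemma 11 with the following observation. Within either family, each direction has a coordinate equal to one on which all the others vanish. Hence a linear combination is at least as long as its coefficient vector.

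Suppose that $v^TFv$ has average at most $\Lambda$ over $n$ directions of one family. At least half of the eigenvalues of their Gram matrix with respect to $F$ are then at most $2\Lambda$. Therefore
$$v^TFv\le2\Lambda|v|^2\quad\text{on a subspace of their span of dimension at least }n/2. \tag{A.17}$$

### A.4 Theorem 1 and Corollary 2

We may assume that $\varepsilon<\gamma$. We apply the preceding lemmas with $\varepsilon/2$ in place of $\varepsilon$.

**(i) Lower bound.** Put $b=1/(\gamma+\varepsilon)$. Then $b(\gamma_l+\varepsilon/2)<1$ and $b<C/2$. Thus $p^l_j$ and a $\chi^2_C$ variable both have finite moments of order $-b$. By independence, $\mathrm E(Md^l_ip^{l-1}_j)^{-b}\le K$ for $l\le L-1$. By Markov's inequality, with probability at least $1-\varepsilon/4$,
$$\sum_{l\le L-1}\sum_{i,j}(Md^l_ip^{l-1}_j)^{-b}\le K_1P.$$

Given $k\ge k_0$, put $t=(k/(4K_1P))^{1/b}$. At most $k/4$ hidden-layer weights satisfy $Md^l_ip^{l-1}_j<t$. Consider the subspace of $\mathcal S$ on which the coordinates of these weights, all biases and all output weights vanish. Its codimension is at most $N_0+k_0/2+k/4<N_0+k$.

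On this subspace, $\mathcal Q(v)\ge t|v|^2/M$, and $t\ge cM^{-\gamma-1}$. Lemma 10 with $D=\gamma+3$ and the Courant–Fischer theorem give $\lambda_{(k)}\ge ct/M$, simultaneously for all $k$ in the stated range.

**(ii) Upper bound.** Choose $l$ with $\gamma'_l=\gamma$. Take $\rho'=1/2$, and let $\rho$ range over the powers of two in $[K_2/M,1/2]$.

W.h.p., $|J|\ge M_{l-1}/4$. By Chebyshev's inequality, $|I|<\rho M_l/2$ has probability at most $4/(\rho M_l)$. By (A.13), the event that $\mathcal E$ holds and the sum in (A.13) exceeds $K_3M\rho^{1+\gamma-\varepsilon}$ has probability at most $K\rho^{\varepsilon/2}/K_3$. For large $K_2$ and $K_3$, these probabilities sum over $\rho$ to less than $\varepsilon/4$.

Outside these events, (A.17) gives, for every such $\rho$, a subspace of dimension at least $c_1\rho P$ on which $v^TFv\le K\rho^{\gamma-\varepsilon}|v|^2/M$.

Given $k$, take the smallest admissible $\rho$ with $c_1\rho P\ge2k$. We have $2k\ge N_0+k$. We also have $\rho\le Kk/P$, because $k/P\ge c/M$. The Courant–Fischer theorem gives the upper bound in (7).

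If no admissible $\rho$ exists, then $k/P\ge c$. In that case, (A.6) gives $\lambda_{(k)}\le KM/(P-N_0-k)\le K/M$, which suffices.

**(iii) Corollary 2.** Fix a small $\varepsilon'>0$. The ranks $k_\pm=\lceil Pt^{1/\gamma\pm\varepsilon'}\rceil$ lie in $[k_0,P/2]$ for large $M$. For $\varepsilon$ sufficiently small compared with $\varepsilon'$, (7) gives $\lambda_{(k_+)}\le t/M<\lambda_{(k_-)}$. Since $\lambda_{(1)}>0$ w.h.p. by Section A.5, the claim follows. ∎

### A.5 Theorem 3 and Corollary 4

In this section, the constants implicit in $O(\varepsilon)$ depend only on the model.

**(i) Lower bound.** Fix $t>\Gamma(a)$ and put $\Lambda=M^{-1-t}$. We take $\varepsilon$ small compared with $t-\Gamma(a)$. As in Section A.4, Markov's inequality gives, w.h.p.,
$$\sum_i(Md^l_i)^{-1/(\gamma'_l+2\varepsilon)}\le M^{1+\varepsilon},\qquad\sum_j(p^l_j)^{-1/(\gamma_l+2\varepsilon)}\le M^{1+\varepsilon}$$
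in every hidden layer. The increasing rearrangements therefore satisfy
$$Md^l_{(i)}\ge M^{-O(\varepsilon)}(i/M_l)^{\gamma'_l},\qquad p^l_{(j)}\ge M^{-O(\varepsilon)}(j/M_l)^{\gamma_l}. \tag{A.18}$$
Lemma 7 gives $(\bar h^l_j)^2\le K\log M$, so
$$S_l:=\sum_j(\bar h^l_j)^2/p^l_j\le M^{\max\{\gamma_l,1\}+O(\varepsilon)},\qquad S_0=0. \tag{A.19}$$

Call a weight *bad* if $d^l_ip^{l-1}_j<\Lambda$, and call a unit *bad* if $d^l_i<\Lambda S_{l-1}$. Since $t>\gamma$, (A.18) gives $d^l_i\ge\Lambda$ for all units. By (A.18) and (A.19), nothing is bad in layers $1$ and $L$.

Consider a layer $2\le l\le L-1$. Write the two ranks in (A.18) as $i=M_lM^{-y_1}$ and $j=M_{l-1}M^{-y_2}$, where $0\le y_1,y_2\le1+o(1)$. A bad weight requires
$$\gamma'_ly_1+\gamma_{l-1}y_2\ge t-O(\varepsilon).$$
On $[0,1]^2\cap\{y_1+y_2\le2-a\}$, the left side is largest at $(1,1-a)$ or $(1-a,1)$. It is therefore at most $\Gamma(a)<t$ there.

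Hence a bad weight has $y_1+y_2\ge2-a+c$, that is, $ij\le KM^{a-c}$. There are $O(M^{a-c}\log M)$ such pairs of ranks.

Similarly, a bad unit requires $\gamma'_ly_1+\max\{\gamma_{l-1},1\}\ge t-O(\varepsilon)$. This forces $y_1\ge1-a+c$, so there are $O(M^{a-c})$ bad units. In total, fewer than $k$ weights and units are bad for large $M$.

Restrict $\mathcal S$ by imposing $V^l_{ij}=0$ for each bad weight and $(V^l\bar h^{l-1})_i=0$ for each bad unit. The codimension is less than $N_0+k$. For every other unit, the Cauchy–Schwarz inequality gives
$$(V^l\bar h^{l-1})_i^2\le S_{l-1}\sum_jp^{l-1}_j(V^l_{ij})^2\le\Lambda^{-1}d^l_i\sum_jp^{l-1}_j(V^l_{ij})^2.$$
Thus, on this subspace, each of the sums
$$\sum_{l,i,j}(V^l_{ij})^2,\qquad\sum_{l,i}\|\dot u^l_i\|^2,\qquad\sum_l|V^l\bar h^{l-1}|^2$$
is at most $\mathcal Q(v)/\Lambda$. Averaging (A.1) over $x$ recovers the biases:
$$\beta^l=\mathrm E_x\dot u^l-V^l\bar h^{l-1}-W^l\,\mathrm E_x[\phi'(u^{l-1})\circ\dot u^{l-1}].$$
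It follows that $|v|^2\le K\mathcal Q(v)/\Lambda$. Lemma 10 with $D=t+2$ and the Courant–Fischer theorem give $\lambda_{(k)}\ge cM^{-1-t}$ w.h.p.

**(ii) Upper bound for erf and tanh.** Let $\varepsilon<1-a$. We apply Lemma 11 and Markov's inequality to three choices of directions. Each contains at least $2k$ directions w.h.p., and the last column bounds their average of $v^TFv$ w.h.p.

| Family | $\rho$ | $\rho'$ | Bound on the average |
|---|---|---|---|
| $v_{ij}$, $l\ge1$ | $M^{-1+\varepsilon}$ | $M^{a-1+\varepsilon}$ | $M^{-1-\gamma'_l-(1-a)\gamma_{l-1}+O(\varepsilon)}$ |
| $v_{ij}$, $l\ge2$ | $M^{a-1+\varepsilon}$ | $M^{-1+\varepsilon}$ | $M^{-1-(1-a)\gamma'_l-\gamma_{l-1}+O(\varepsilon)}$ |
| $v_i$, $l\ge2$ | $M^{a-1+\varepsilon}$ | not used | $M^{-2-(1-a)\gamma'_l+O(\varepsilon)}$ |

One choice of family and layer attains $\Gamma(a)$. By (A.17), there is a subspace $\mathcal U$ of dimension at least $k$ on which
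$$v^TFv\le M^{-1-\Gamma(a)+O(\varepsilon)}|v|^2. \tag{A.20}$$
This proves the upper bound when $N_0=0$.

**(iii) Upper bound for ReLU.** The bound (A.20) still holds, but we must separate $\mathcal U$ from the rescaling directions. Given numbers $y^l_i$ on the hidden units, put $y^0=y^L=0$ and define $v(y)$ by
$$V^l_{ij}=(y^l_i-y^{l-1}_j)W^l_{ij},\qquad\beta^l_i=y^l_ib^l_i.$$
Induction in (A.1) gives $\dot u^l_i=y^l_iu^l_i$, so $Fv(y)=0$. Also, $|v(y)|\le K\sqrt{\log M}\,|y|$ for all $y$ w.h.p., because $\max_i|b^l_i|\le K\sqrt{\log M}$.

Every $v\in\mathcal U$ is supported in one layer $l$. The rows of its matrix $V^l$ lie in a subspace $\mathcal R$, spanned either by the coordinates in $J$ or by $\bar h^{l-1}$. This subspace has dimension $o(M)$ and is independent of $W^l$.

By a $\chi^2$ tail bound, w.h.p. every row of $W^l$ has a projection of norm at least $c$ on $\mathcal R^\perp$. Likewise, every row in the other hidden layers has norm at least $c$.

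The $i$-th row of layer $m$ in $v+v(y)$ is $V^m_i+y^m_iW^m_i-W^m_i\circ y^{m-1}$. Project it on $\mathcal R^\perp$ when $m=l$. Summing the squared norms over $i$ and using the bounded column norms of $W^m$ gives
$$|y^m|\le K\big(|v+v(y)|+|y^{m-1}|\big)\qquad(1\le m\le L-1).$$
Hence $|y|\le K|v+v(y)|$, and consequently $|v|\le K\sqrt{\log M}\,|v+v(y)|$.

The vectors $v+v(y)$ thus form a space of dimension at least $N_h+k$. Since $Fv(y)=0$, (A.20) holds on this space with an extra factor $K\log M$. This completes the proof of Theorem 3.

**(iv) Corollary 4.** Part (iii) shows that the kernel has dimension at least $N_0$. Theorem 3 with $a=0$ shows that it is no larger, and gives $\lambda_{min}$.

We have $\lambda_{max}\le KM$ by (A.6). Perturbing one row of $W^L$ along $\bar h^{L-1}$ gives $\lambda_{max}\ge|\bar h^{L-1}|^2\ge cM$. ∎

### A.6 Theorem 5

Put $\hat\lambda_k=M\lambda_{(k)}$. Then
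$$\bar E_t=\frac1{2M^2}\sum_k\hat\lambda_k(1-\tau\hat\lambda_k/t)^{2t},\qquad0\le\tau\hat\lambda_k/t\le1.$$
Fix a small $\varepsilon'>0$, and put $k_\pm=\lceil P\tau^{-1/\gamma\pm\varepsilon'}\rceil$. By the assumptions on $\tau$, the ranks $k_-$, $2k_-$ and $k_+$ lie in $[k_0,P/2]$. Apply Theorem 1 with $\varepsilon$ small compared with $\varepsilon'$.

For the upper bound, each summand is at most $\hat\lambda_ke^{-2\tau\hat\lambda_k}\le1/\tau$. For $k\ge k_+$, (7) gives $\tau\hat\lambda_k\ge\tau^{c}$. Also, $\sum_k\hat\lambda_k\le KM^2$ by (A.6). Therefore
$$\bar E_t\le K\tau^{-1-1/\gamma+\varepsilon'}+Ke^{-2\tau^c}.$$

For the lower bound, take $k_-\le k\le2k_-$. Then (7) gives $\tau^{-1-O(\varepsilon')}\le\hat\lambda_k\le1/\tau$. Since $t\to\infty$, the factor $(1-\tau\hat\lambda_k/t)^{2t}$ is at least $(1-1/t)^{2t}\ge1/16$. Hence $\bar E_t\ge\tau^{-1-1/\gamma-O(\varepsilon')}$. Letting $\varepsilon'\to0$ proves (12). ∎

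### A.7 Theorem 6

For every $k$, we have $\mathrm{Trace}(F^+)\ge k/\lambda_{(k)}$. Taking $k=1$, $k_0$ and $\lfloor P/2\rfloor$ gives the lower bound in (13).

By Theorem 1 and monotonicity, the ranks $k\ge k_0$ contribute at most
$$KM\sum_{k_0\le k\le P}(P/k)^{\gamma+\varepsilon}\le M^{1+\max\{2,1+\gamma\}+O(\varepsilon)}.$$

For the remaining ranks, take $1/\varepsilon$ to be an integer, and split at $\lceil M^a\rceil$ for $a=0,\varepsilon,\dots,1-\varepsilon$. By Theorem 3, the block that starts at $\lceil M^a\rceil$ contributes at most $M^{1+a+\Gamma(a)+\varepsilon+o(1)}$.

The function $a+\Gamma(a)$ is convex. It equals $\Gamma$ at $a=0$ and is at most $\max\{2,1+\gamma\}$ at $a=1$. This proves (13). Finally, $\gamma\le1$ implies $\Gamma\le2$, which gives the last assertion. ∎

## B Exponents of ReLU networks

Take $\sigma_w^2=2$ and write $q^l_{st}/q^l=\cos\varphi_l$. The recurrences (4) have the closed form (see [1, Supplementary Material B])
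$$q^{l+1}=q^l+\sigma_b^2,\qquad q^{l+1}_{st}=q^l_{st}+\frac{q^l}\pi(\sin\varphi_l-\varphi_l\cos\varphi_l)+\sigma_b^2.$$
Since $\sin\varphi\ge\varphi\cos\varphi$ on $[0,\pi/2]$, we obtain $q^l_{st}\ge l\sigma_b^2$ and $q^l-q^l_{st}\le2$. Thus $\gamma_l\ge l\sigma_b^2/2$, and both $\gamma$ and $\Gamma$ are unbounded in the depth.

For $\sigma_b^2=0.1$, the first three layers give
$$(q^l,q^l_{st})\approx(2.1,\,0.1),\ (2.2,\,0.819),\ (2.3,\,1.259),\qquad\gamma_l\approx0.05,\ 0.59,\ 1.21.$$
These are the values used in Section 3.3.
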